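\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cm}{\operatorname{cm}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}

\title{Short Proofs of the Worst-Case and Smoothed Bounds\\
for the Hartigan--Wong Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manthey and van Rhijn proved two bounds on the number of iterations of the
Hartigan--Wong method for $k$-means clustering: a lower bound of $2^{\Omega(n)}$
on the line, and an upper bound of $k^{12kd}\cdot\poly(n,k,d,1/\sigma)$ in
expectation under Gaussian perturbations. We give short, self-contained proofs
of both. For the first, it suffices to take two copies of each power of three
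and to check four moves. For the second, we round the input to a lattice, after
which a counting argument and an estimate for quadratics in one variable finish
the proof. Both bounds improve slightly along the way.
\end{abstract}

\section{Introduction}

The $k$-means problem asks for a partition of $n$ points in $\mathbb{R}^d$ into
$k$ clusters that minimizes the total squared distance from the points to the
centroids of their clusters. It is usually attacked by local search, most often
by Lloyd's method~\cite{Lloyd}. That method can need exponentially many
iterations in the plane~\cite{Vattani}, but it needs only polynomially many in
expectation once the input is perturbed by Gaussian noise~\cite{AMR}.

The Hartigan--Wong method~\cite{HW} instead transfers one point at a time to
another cluster, for as long as some transfer lowers the objective. Telgarsky \&
Vattani~\cite{TV} showed that it can escape from local optima of Lloyd's method,
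and conjectured that its smoothed running time is polynomial too. Manthey \& van
Rhijn~\cite{MvR} then proved an exponential lower bound on the line, as well as
a smoothed upper bound that is polynomial for fixed $k$ and $d$. Later, Manthey,
Morawietz, van Rhijn \& Sommer~\cite{MMRS} showed that finding a local optimum
is PLS-hard already for $k=2$ when the dimension is unrestricted.

In this paper we reprove both theorems of~\cite{MvR}; we know of no earlier
simplification of either. We begin with the lower bound.

\begin{theorem}\label{thm:lower}
For every integer $m\ge2$, some set of $n=4m-3$ points on the line admits an
execution of the Hartigan--Wong method with $k=2m-1$ clusters that lasts
$\Omega(\varphi^{n/2})=2^{\Omega(n)}$ iterations, where $\varphi=(1+\sqrt5)/2$.
\end{theorem}

The original proof uses gadgets with four points, two clusters and three states,
together with a special leaf gadget. Its coordinates come from an integer
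programming solver, and ten inequalities must be verified. Our construction is a
different one. It consists of two copies of each of $3,9,27,\dots$, and its
analysis is an induction with one kind of state and four inequalities. The
number of iterations obtained rises from about $1.19^n$ to about $1.27^n$.

Next, we turn to the smoothed bound.

\begin{theorem}\label{thm:smoothed}
Let $y_1,\dots,y_n\in[0,1]^d$ and $0<\sigma\le1$. Put $x_p=y_p+\sigma g_p$,
where $g_1,\dots,g_n$ are independent standard Gaussian vectors in
$\mathbb{R}^d$. Let $T$ be the largest number of iterations in any execution of
the Hartigan--Wong method with $k$ clusters on $x_1,\dots,x_n$. Then
\[
  \expect(T)=O\left(\frac{k^{12kd+5}\,d^{2.5}\,n^{9+1/d}\ln^2k}{\sigma^4}\right).
\]
\end{theorem}

This implies the bound
$O(k^{12kd+5}d^{12}n^{12.5+1/d}\ln^{4.5}(nkd)/\sigma^4)$ of
\cite[Theorem~2]{MvR}, without the hypothesis $4kd\le n$ made there. The
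normalization $\sigma\le1$ is also that of \cite[Section~4.1]{MvR}: for larger
$\sigma$, divide all points by $\sigma$ and use the bound for $\sigma=1$. Since
$T$ is a maximum over all executions, the initial clustering and the pivot rule
are arbitrary and may depend on the noise.

Our proof of Theorem~\ref{thm:smoothed} keeps the overall plan of~\cite{MvR},
but dispenses with most of its technical apparatus. The original argument
attaches an approximate center to each cluster, bounds the resulting error in an
iteration, and tracks how that error propagates along a sequence. It then
expands the non-central chi-squared density in a series, treating $d=1$
separately. We round the \emph{points} once instead. All cluster sums then lie
on a lattice and can be enumerated exactly, so there are no approximate centers
to maintain. In place of the chi-squared estimate, we use that a quadratic in
one variable is small only on two short intervals.

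\section{Preliminaries and Notation}

An instance is a tuple $X=(x_1,\dots,x_n)$ of points in $\mathbb{R}^d$. We view
it as a vector in $\mathbb{R}^{nd}$, so that $\|X\|^2=\sum_p\|x_p\|^2$. Points
are distinguished by their indices and may share a position. A \emph{clustering}
$C=(C_1,\dots,C_k)$ is a partition of the points into nonempty clusters. For a
nonempty set $A$ of points, let
\[
  \cm(A)=\frac1{|A|}\sum_{x\in A}x
  \qquad\text{and}\qquad
  \Phi(A)=\sum_{x\in A}\|x-\cm(A)\|^2,
\]
and let $\Phi(\emptyset)=0$. The \emph{potential} of $C$ is
$\Phi_X(C)=\sum_i\Phi(C_i)$.

A \emph{move} transfers one point from its cluster, the \emph{source}, to
another cluster, the \emph{target}. Its \emph{gain} is the decrease in
potential. A sequence of moves is \emph{improving} if all its gains are
positive. The executions of the Hartigan--Wong method are the improving
sequences that cannot be continued. An improving sequence never repeats a
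clustering, so it has fewer than $k^n$ moves.

Both proofs rest on the following known formula, which we derive for
completeness.

\begin{lemma}[see Telgarsky \& Vattani~\cite{TV}]\label{lem:gain}
If $|A|\ge2$, then moving $x$ from cluster $A$ to cluster $B$ has gain
\[
  \frac{|A|}{|A|-1}\|x-\cm(A)\|^2-\frac{|B|}{|B|+1}\|x-\cm(B)\|^2 .
\]
If $|A|=1$, then the gain is not positive.
\end{lemma}

\begin{proof}
Translate so that $x=0$. A set $U$ of $u\ge1$ other points with sum $s$ has
$\Phi(U)=\sum_{y\in U}\|y\|^2-\|s\|^2/u$. Adding $x$ to it only changes $u$ to
$u+1$, so
\[
  \Phi(U\cup\{x\})-\Phi(U)=\frac{\|s\|^2}{u(u+1)}
  =\frac{u}{u+1}\|\cm(U)\|^2=\frac{u+1}{u}\|\cm(U\cup\{x\})\|^2 .
\]
Apply this to $U=B$ and to $U=A\setminus\{x\}$. If $|A|=1$, then removing $x$
from $A$ saves nothing, while adding it to $B$ has nonnegative cost.
\end{proof}

From now on, we therefore consider only moves whose source has at least two
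points.

\section{Exponential Lower Bound}

As in the constructions of Vattani~\cite{Vattani} and of Manthey \& van
Rhijn~\cite{MvR}, we use geometrically growing scales, and let the larger scales
restart the smaller ones. Our mechanism for doing so is as follows. Every point
has a home cluster. A point that sits two clusters below its home returns there
one cluster at a time. In each of the two foreign clusters that it visits, it
drags the center so far away that one of the residents profits from moving two
clusters down. Each of these two residents must then make the same journey,
which gives the Fibonacci recurrence.

\subsection{Formal Construction}

For $j=1,\dots,r$, we take a cluster $C_j$ and two points $a_j,b_j$, both at
position $3^j$. For $3\le i\le r$, call a clustering \emph{$i$-displaced} if
\[
  C_i=\{a_i\},\qquad C_{i-2}=\{a_{i-2},b_{i-2},b_i\},\qquad
  C_j=\{a_j,b_j\}\ \text{ for all other }j<i .
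\]
Nothing is required of the clusters with index above $i$. Let
$F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers.

\begin{lemma}\label{lem:fib}
From every $i$-displaced clustering there is an improving sequence of at least
$F_{i-2}$ moves that changes only $C_1,\dots,C_i$ and ends with
$C_j=\{a_j,b_j\}$ for all $j\le i$.
\end{lemma}

\begin{proof}
For $i\in\{3,4\}$, move $b_i$ to $C_i$. This lowers the total potential of
$C_1,\dots,C_i$ from a positive value to zero.

For $i\ge5$ we use the four moves below. Positions are given in units of
$3^{i-4}$, and the gains are computed from Lemma~\ref{lem:gain}. All four are
positive.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|l|l|l|l}
 &\text{Move}&\text{Source}&\text{Target}&\text{Gain}\\ \hline
1& b_{i-2}\colon C_{i-2}\to C_{i-4} & \{9,9,81\}   & \{1,1\}
 & \frac32\cdot24^2-\frac23\cdot8^2=\frac{2464}{3}\\
2& b_i\colon C_{i-2}\to C_{i-1}     & \{9,81\}     & \{27,27\}
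 & 2\cdot36^2-\frac23\cdot54^2=648\\
3& b_{i-1}\colon C_{i-1}\to C_{i-3} & \{27,27,81\} & \{3,3\}
 & \frac32\cdot18^2-\frac23\cdot24^2=102\\
4& b_i\colon C_{i-1}\to C_i         & \{27,81\}    & \{81\}
 & 2\cdot27^2-0=1458
\end{array}
\]
Perform moves 1 and 2. The clustering is now $(i-2)$-displaced, so by induction
we can restore $C_j=\{a_j,b_j\}$ for all $j\le i-2$ in at least $F_{i-4}$ moves,
without touching $C_{i-1}$ or $C_i$. Then perform moves 3 and 4. Now
$C_i=\{a_i,b_i\}$ and the clustering is $(i-1)$-displaced, so by induction we
can finish in at least $F_{i-3}$ further moves. The total is at least
$F_{i-4}+F_{i-3}=F_{i-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bound is asymptotic, so let $m\ge3$. Take $r=2m-2$, and add one point at $0$
in a cluster of its own. This gives $n=4m-3$ points and $k=2m-1$ clusters.
Starting from the $r$-displaced clustering, Lemma~\ref{lem:fib} yields an
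improving sequence of at least $F_{r-2}=\Omega(\varphi^{n/2})$ moves.

To make the positions distinct, shift every $b_j$ by a small $\eta>0$. The
finitely many gains are continuous in $\eta$, so the sequence stays improving if
$\eta$ is small enough. Like any improving sequence, it extends to an execution.
\end{proof}

\section{Smoothed Analysis}

We take the following plan from Manthey \& van Rhijn~\cite{MvR}, who build on
the analysis of squared Euclidean Max-Cut by Etscheid \& R\"oglin~\cite{ER}.
Consider a sequence in which $4kd$ different points move, and expose these
points in the order of their first moves. Suppressing all parameters but
$\epsilon$, each first move has gain at most $\epsilon$ with probability about
$\sqrt\epsilon$. The product $\epsilon^{2kd}$ outweighs a union bound over about
$\epsilon^{-kd}$ initial positions of the centers.

We carry out this plan on a rounded copy of the instance. Rounding a perturbed
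input is itself a familiar device in smoothed analysis; see, for instance, Beier
\& V\"ocking~\cite{BV}.

\subsection{Technical Preliminaries}

Let $X$ be the instance of Theorem~\ref{thm:smoothed}. There are no moves if
$k=1$, so we assume $k\ge2$. Put
\[
  \ell=4kd\qquad\text{and}\qquad R=4\sqrt{nd\ln k}\ \ge 1 .
\]

\begin{lemma}\label{lem:norm}
$\prob(\|X\|>R)\le k^{-n}$.
\end{lemma}

\begin{proof}
We have $\|X\|^2\le2nd+2\sum_p\|g_p\|^2$, and $\expect(e^{g^2/4})=\sqrt2$ for a
standard Gaussian $g\in\mathbb{R}$. Hence
$\expect(e^{\|X\|^2/8})\le(e^{1/4}\sqrt2)^{nd}\le2^{nd}$. By Markov's
inequality, the probability is at most $2^{nd}k^{-2nd}\le k^{-n}$.
\end{proof}

\subsection{Rounding the Instance}

Fix $0<\epsilon\le1$ and let $\delta=\epsilon/(2R\sqrt{nd})$. Obtain
$Z=(z_1,\dots,z_n)$ from $X$ by rounding every coordinate towards zero to a
multiple of $\delta$. The $nd$ coordinates of $Z$ are independent, and
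\[
  \|Z\|\le\|X\|,\qquad \|X-Z\|\le\delta\sqrt{nd}.
\]
Clusterings and moves refer to the indices of the points, so we can evaluate
them on either instance.

\begin{lemma}\label{lem:round}
If $\|X\|\le R$, then every clustering $C$ satisfies $\Phi_X(C)\le R^2$ and
$|\Phi_X(C)-\Phi_Z(C)|\le\epsilon$.
\end{lemma}

\begin{proof}
For fixed $C$, subtracting from each point the center of its cluster is an
orthogonal projection $P$ of $\mathbb{R}^{nd}$. Thus $\Phi_X(C)=\|PX\|^2\le R^2$
and
\[
  |\Phi_X(C)-\Phi_Z(C)|=|\langle P(X-Z),P(X+Z)\rangle|
  \le\delta\sqrt{nd}\cdot2R=\epsilon. \qedhere
\]
\end{proof}

We also need a standard observation about quadratics.

\begin{lemma}\label{lem:quad}
Let $\zeta$ be one coordinate of $Z$, and let $q$ be a fixed quadratic
polynomial with leading coefficient at least $1/n$. Then
$\prob(|q(\zeta)|\le3\epsilon)\le3\sqrt{n\epsilon}/\sigma$.
\end{lemma}

\begin{proof}
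Write $q(\zeta)=a(\zeta-b)^2+c$. The event confines $(\zeta-b)^2$ to an interval
of length at most $6n\epsilon$, and hence $\zeta$ to two intervals of length at
most $\sqrt{6n\epsilon}$ each. Since $2\delta\le\epsilon\le\sqrt{n\epsilon}$,
the unrounded coordinate then lies in one of two fixed intervals of length at
most $(\sqrt6+1)\sqrt{n\epsilon}$. Its density is at most
$1/(\sigma\sqrt{2\pi})$, and $2(\sqrt6+1)/\sqrt{2\pi}<3$.
\end{proof}

\subsection{Counting Sequences}

Let $\Delta$ be the least total gain of an improving sequence on $X$, from any
clustering, in which at least $\ell$ different points move. If there is no such
sequence, let $\Delta=\infty$.

\begin{lemma}\label{lem:count}
For $0<\epsilon\le1$,
\[
  \prob(\Delta\le\epsilon\text{ and }\|X\|\le R)\le(K\epsilon)^{kd},
  \qquad\text{where}\quad
  K=\frac{486\sqrt d\;k^{8kd+6}\,n^{7+1/d}R^2}{\sigma^4}.
\]
\end{lemma}

\begin{proof}
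Consider any instance in $(\delta\mathbb{Z})^{nd}$ of norm at most $R$, and any
sequence of moves on it, improving or not, in which at least $\ell$ different
points move. Let $p_1,\dots,p_\ell$ be the indices of the first $\ell$ such
points, in the order of their first moves. The \emph{record} of the sequence
consists of
\begin{enumerate}
\item[(a)] the initial size $n_i$ and the initial sum of points $s_i$ of each
  cluster $i$;
\item[(b)] for each $t\le\ell$: the index $p_t$, the source and target of its
  first move, and the labels of the clusters containing $p_1,\dots,p_{t-1}$ just
  before that move.
\end{enumerate}
Each coordinate of $s_i$ is a multiple of $\delta$, of absolute value at most
$\sqrt nR$ by the Cauchy--Schwarz inequality. It therefore has at most
$3\sqrt nR/\delta=6\sqrt d\,nR^2/\epsilon$ possible values. So the number of
records, over all such instances and sequences, is at most
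\begin{equation}\label{eq:records}
  n^k\left(\frac{6\sqrt d\,nR^2}{\epsilon}\right)^{kd}
  \prod_{t=1}^{\ell}\left(n\cdot k^2\cdot k^{t-1}\right)
  =\left(\frac{6\sqrt d\;k^{8kd+6}\,n^{5+1/d}R^2}{\epsilon}\right)^{kd}.
\end{equation}

Fix a record. Suppose that a sequence on an instance $(z_1,\dots,z_n)$ has this
record, and consider the moment just before the first move of $p_t$. Only
$p_1,\dots,p_{t-1}$ have moved so far, so the center of cluster $i$ is exactly
\[
  \frac{s_i+\sum_{u<t}e_uz_{p_u}}{n_i+\sum_{u<t}e_u},
  \qquad
  e_u=\mathbf 1[p_u\text{ is now in cluster }i]
     -\mathbf 1[p_u\text{ started in cluster }i],
\]
and the denominator is its size. The record determines every $e_u$, because a
point starts in the source of its first move. Substituting into
Lemma~\ref{lem:gain} expresses the gain of the first move of $p_t$ as
$\gamma_t(z_{p_1},\dots,z_{p_t})$, for a polynomial $\gamma_t$ that depends on
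the record alone. As a function of the first coordinate of $z_{p_t}$, this
polynomial is a quadratic with leading coefficient
\[
  \frac{|A|}{|A|-1}-\frac{|B|}{|B|+1}\ge\frac1{|A|-1}\ge\frac1n,
\]
where $A$ and $B$ are the source and the target.

Now evaluate these fixed polynomials at the random instance $Z$, and call the
record \emph{flat} if $|\gamma_t|\le3\epsilon$ for all $t\le\ell$. Here the
$s_i$ are just constants; we do not condition on their being cluster sums of
$Z$. The first coordinate of $z_{p_t}$ does not occur in
$\gamma_1,\dots,\gamma_{t-1}$. Conditioning on all other coordinates of $Z$ and
applying Lemma~\ref{lem:quad} gives
\[
  \prob(|\gamma_u|\le3\epsilon\text{ for all }u\le t)
  \le\frac{3\sqrt{n\epsilon}}{\sigma}\cdot
  \prob(|\gamma_u|\le3\epsilon\text{ for all }u<t).
\]
Hence the record is flat with probability at most
\begin{equation}\label{eq:flat}
  \left(\frac{3\sqrt{n\epsilon}}{\sigma}\right)^{\ell}
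  =\left(\frac{81n^2\epsilon^2}{\sigma^4}\right)^{kd}.
\end{equation}

Finally, suppose that $\Delta\le\epsilon$ and $\|X\|\le R$, and take a sequence
attaining $\Delta$. Its gains on $X$ lie in $(0,\epsilon]$, so its gains on $Z$
lie in $[-3\epsilon,3\epsilon]$ by Lemma~\ref{lem:round}. Its record on $Z$ is
therefore flat, and is among those counted above since $\|Z\|\le R$. By a union
bound, the probability that some record is flat is at most the product of
\eqref{eq:records} and \eqref{eq:flat}, which is $(K\epsilon)^{kd}$.
\end{proof}

The usual potential argument now completes the analysis.

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
Let $W=1/\Delta$ if $\|X\|\le R$, and $W=0$ otherwise. Since $K\ge1$ and
$kd\ge2$, Lemma~\ref{lem:count} gives $\prob(W\ge w)\le(K/w)^2$ for all
$w\ge K$. Thus
\[
  \expect(W)\le K+\int_K^\infty(K/w)^2\,\mathrm{d}w=2K .
\]

Let $L=k^{\ell-1}$. Any $L$ consecutive iterations pass through $L+1$ different
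clusterings. They must therefore move at least $\ell$ different points, and so
they gain at least $\Delta$ in total. If $\|X\|\le R$, then the potential stays
in $[0,R^2]$ by Lemma~\ref{lem:round}, whence $T\le L(1+R^2W)$. Otherwise we use
$T\le k^n$, which contributes at most $1$ to the expectation by
Lemma~\ref{lem:norm}. Altogether,
\[
  \expect(T)\le1+L(1+2KR^2)
  =O\left(\frac{k^{12kd+5}\sqrt d\;n^{7+1/d}R^4}{\sigma^4}\right),
\]
and $R^4=256\,n^2d^2\ln^2k$.
\end{proof}

\section{Discussion}

\paragraph{Worst-case construction.}
In our instance, the initial clustering is a single move away from the global
optimum, and no cluster ever holds more than three points. The exponential
length is thus entirely due to the choice of moves. As in~\cite{MvR}, the
construction does not decide whether some instance on the line is slow under
every pivot rule.

\paragraph{Smoothed complexity.}
Part (b) of a record locates only the points that have already moved. This costs
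roughly $k^{\ell^2/2}$, whereas locating all $\ell$ points each time costs
$k^{\ell^2}$. The difference matters for the exponent $12kd$. Indeed, Lemma~11
of~\cite{MvR} is stated with the larger factor, while the proof of Lemma~12
there continues with the smaller one. The count~\eqref{eq:records} confirms the
exponent claimed in that paper.

\paragraph{Improving the smoothed bound.}
The polynomial $\gamma_t$ involves only two clusters. It would therefore suffice
to record, for each of $p_1,\dots,p_{t-1}$, whether it lies in the source, in
the target, or in neither. This replaces $k^{t-1}$ by $3^{t-1}$
in~\eqref{eq:records}, and the same proof then gives
$\expect(T)\le k^{4kd}\,3^{8kd}\cdot\poly(n,k,d,1/\sigma)$. The exponential
dependence on $kd$ remains, and to our knowledge the conjecture of Telgarsky \&
Vattani is still open.

\end{document}
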